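# A short proof of the Ingster–Lepski rates for multichannel signal detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ channels is observed in Gaussian white noise, and either none or exactly $k$ of them carry a signal. The signals lie in a Sobolev ball over $L_q$ and have $L_p$-norm at least $r$, where $1\le p\le2$ and $q\ge p$. Ingster and Lepski found the critical order of $r$, and tests that attain it, in two ranges:

1. large $k$, meaning $n/k^2=O(1)$;
2. small $k$, meaning $k=O(n^\delta)$ with $\delta<1/2$.

We give a short proof of this result, with the same tests and the same assumption that the critical radius tends to zero. All its lower bounds come from one prior and the formula for the variance of a sample mean.

The method also gives their three adaptive theorems without wavelets, with one necessary change. The two lower bounds for unknown smoothness are proved when the smoothness may vary between channels. For a common smoothness they are false as originally stated.

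*Key words:* multichannel signal detection, minimax testing, adaptive testing, block prior.

*Mathematics Subject Classification:* 62G10, 62G20.

## 1 Statement of the problem

### 1.1 Model

The observations are
$$dX_i(t)=f_i(t)\,dt+\varepsilon\,dW_i(t),\qquad t\in(0,1),\quad i=1,\dots,n,\tag{1}$$
with independent Wiener processes $W_i$ and a noise level $\varepsilon=\varepsilon_n>0$. Fix $1\le p\le 2$ and $q\ge p$. For $r,\sigma>0$ put
$$F(r,\sigma)=\{f\in L_2(0,1):\ \|f\|_p\ge r,\ \|f\|_{\sigma,q}\le1\},\tag{2}$$
where $\|\cdot\|_{\sigma,q}$ is the Sobolev norm. Let $F_k^n(r,\sigma)$ consist of the vectors $\bar f=(f_1,\dots,f_n)$ with $k$ components in $F(r,\sigma)$ and the others zero.

We test $\bar f=0$ against $\bar f\in\mathcal F$. The total error of a test $\psi$ and the minimax total error are
$$\gamma(\mathcal F,\psi)=E_0\psi+\sup_{\bar f\in\mathcal F}E_{\bar f}(1-\psi),\qquad \gamma(\mathcal F)=\inf_\psi\gamma(\mathcal F,\psi).$$
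Limits refer to $n\to\infty$. Constants, including those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $k$, $\varepsilon$ or the radii.

Only two standard properties of the Sobolev norm are used. There are an integer $s\ge\sigma$ and a constant $A\ge1$ such that the following hold for every integer $m\ge1$. First, every smooth $g$ with compact support in $(0,1)$ satisfies
$$\|g\|_{\sigma,q}\le Am^\sigma\big(\|g\|_q+m^{-s}\|g^{(s)}\|_q\big).\tag{3}$$
Second, if $\|f\|_{\sigma,q}\le1$, then some $g\in W_q^s(0,1)$ satisfies
$$\|f-g\|_q+m^{-s}\|g^{(s)}\|_q\le Am^{-\sigma}.\tag{4}$$

For integer $\sigma$ and the norm $\|f\|_q+\|f^{(\sigma)}\|_q$, both are immediate with $s=\sigma$, $A=1$, and $g=f$ in (4). In general they hold with any integer $s>\sigma$. They express the inclusions $B^\sigma_{q,1}\subset W_q^\sigma\subset B^\sigma_{q,\infty}$, also used in [8, (58)], through the identity $B^\sigma_{q,h}=(L_q,W_q^s)_{\sigma/s,h}$; see [3, 4]. When $\sigma$ ranges over a compact interval, the norms are normalized so that these inclusions are uniform, as in [8]. Then $s$ and $A$ do not depend on $\sigma$.

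### 1.2 Earlier proofs

The main result of Ingster and Lepski [8] is the dichotomy between large and small $k$, restated below as Theorems 1 and 2. Their prior activates channels independently, so the number of signals is random. To return to exactly $k$ signals, they use a concentration bound and a monotonicity proposition based on Anderson's lemma, whose details are omitted. One case of the lower bound is imported from the theory for signals of known shape [9]. The upper bounds rest on an approximation inequality quoted from [7].

Two later papers treat the Hilbert case $p=q=2$ with different tests. Gayraud and Ingster [5] obtain sharp constants for small $k$ when $\log n=o(\varepsilon^{-2/(2\sigma+1)})$, using an extremal problem and higher criticism.

The closest work is that of Kotekal and Gao [11], who find nonasymptotic rates for all $k$ and general ellipsoids, with separation measured by total energy. Their prior has a uniformly random support. Such supports have a hypergeometric overlap, which is usually handled by a comparison theorem [1]. Their sparse tests are thresholded $\chi^2$ sums, analysed separately in a bulk regime and a tail regime. We do not recover the sharp constants of [5] or the results of [11] between the two ranges of $k$.

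The proof in Section 4 makes three simplifications.

- We put one signal in each of $k$ fixed blocks of channels. The prior then lies exactly on the alternative, and its likelihood ratio is a product of independent sample means. No monotonicity proposition, conditioning or overlap distribution is needed.
- The two branches of the rate for small $k$ are treated together, in both the lower and the upper bound. Nothing is needed about signals of known shape.
- We work with the functions themselves and prove the approximation inequality directly from Taylor's formula.

The ingredients have earlier sources. Random-sign bumps, the second-moment method for them, and the inequality in Lemma 4.1 come from Ingster [7]. The reduction to polynomials in our proof of that lemma is a standard device; compare the treatment of Hölder classes in [2]. The independent-block prior is borrowed from sparse estimation [10, 6]. The $\chi^2$ tail calculation is the usual one [12]. Mixing over scales for adaptive lower bounds goes back to Spokoiny [14]; see also [13]. Our contribution is the shorter proof obtained by combining them.

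## 2 Nonparametric signal sets

Cut $(0,1]$ into $m$ equal cells, and let
$$x_{ij}=\varepsilon^{-1}\sqrt m\,\big(X_i(j/m)-X_i((j-1)/m)\big).$$
The tests use the statistics
$$\chi_{m,i}=\frac1{\sqrt{2m}}\sum_{j=1}^m(x_{ij}^2-1),\qquad t_{m,n}=\frac1{\sqrt n}\sum_{i=1}^n\chi_{m,i}.\tag{5}$$
Write
$$R_\sigma(u)=u^{\sigma/(4\sigma+1)}.$$
If $R=R_\sigma(u)$, then $R^{4+1/\sigma}=u$. Hence $R^2/\sqrt m\asymp\sqrt u$ whenever $m\asymp R^{-1/\sigma}$.

In this section $k=k_n$ and $\sigma$ are known, and $\mathcal F_n=F_k^n(r_n,\sigma)$.

### 2.1 Large k

**Theorem 1** ([8]). *Let $d_n=n/k^2=O(1)$ and $r_n^*=R_\sigma(\varepsilon^4d_n)\to0$.*

(1) *If $r_n=o(r_n^*)$, then $\gamma(\mathcal F_n)\to1$. If $r_n=O(r_n^*)$, then $\liminf\gamma(\mathcal F_n)>0$.*

(2) *If $r_n/r_n^*\to\infty$ and $m\asymp(r_n^*)^{-1/\sigma}$, then $\gamma(\mathcal F_n,\mathbf 1\{t_{m,n}>T_n\})\to0$ for some $T_n\to\infty$.*

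The noise level need not tend to zero.

### 2.2 Small k

**Theorem 2** ([8]). *Let $k=O(n^\delta)$ with $0\le\delta<1/2$, and assume*
$$r_n^*=\max\big(R_\sigma(\varepsilon^4\log n),\ \varepsilon\sqrt{\log n}\big)\to0.$$
*There are constants $0<c_0\le c_1<\infty$ with the following properties.*

(1) *If $\limsup r_n/r_n^*<c_0$, then $\gamma(\mathcal F_n)\to1$.*

(2) *If $\liminf r_n/r_n^*>c_1$, then $\gamma(\mathcal F_n,\psi_n)\to0$, where*
$$\psi_n=\mathbf 1\Big\{\max_i\chi_{m,i}>\sqrt{6\log n}\Big\},\qquad m=\Big\lfloor\max\big((\varepsilon^4\log n)^{-1/(4\sigma+1)},\,6\log n\big)\Big\rfloor+1.$$

This is the test of [8], with its unspecified constant $C$ set to $6$.

## 3 Adaptive problems

Fix $b_1,b_2>0$ and put $\mathcal K_n=\{k\le n:\ b_1n^{\delta_1}<k<b_2n^{\delta_2}\}$.

### 3.1 Adaptation on large k

Let $1/2\le\delta_1<\delta_2\le1$, and set
$$\mathcal F_n=\bigcup_{k\in\mathcal K_n}F_k^n(r_n(k),\sigma),\qquad r_n^*(k)=R_\sigma(\varepsilon^4nk^{-2}\log\log n).$$

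**Theorem 3** ([8]). *Fix $c>2$. There are constants $0<c_0\le c_1<\infty$ with the following properties.*

(1) *If $r_n^*(n^\delta)\to0$ for some $\delta\in(\delta_1,\delta_2)$ and $\limsup\sup_{k\in\mathcal K_n}r_n(k)/r_n^*(k)<c_0$, then $\gamma(\mathcal F_n)\to1$.*

(2) *Suppose $r_n^*(n^{\delta_1})\to0$ and $\liminf\inf_{k\in\mathcal K_n}r_n(k)/r_n^*(k)>c_1$. Choose integers $l_0,M$ with*
$$2^{l_0}\le r_n^*(n^{\delta_1})^{-1/\sigma}\le2^{l_0+1},\qquad 2^{l_0+M-1}\le r_n^*(n)^{-1/\sigma}\le2^{l_0+M}.$$
*The test that rejects when $\max_{l_0<l\le l_0+M}t_{2^l,n}>\sqrt{c\log M}$ has total error tending to zero on $\mathcal F_n$.*

### 3.2 Adaptation on σ

Let $\sigma$ range over $[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1<\infty$. Given radii $r_n(k,\sigma)$, there are two natural alternatives.

- In $\mathcal F_k^{\rm com}=\bigcup_\sigma F_k^n(r_n(k,\sigma),\sigma)$, all signals share one $\sigma$.
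- In the larger class $\mathcal F_k^{\rm var}$, each of the $k$ signals belongs to $\bigcup_\sigma F(r_n(k,\sigma),\sigma)$.

Theorems 4 and 5 of [8] are stated for $\mathcal F_k^{\rm com}$, but the prior in [8, (75)] draws $\sigma$ separately in each channel. The need for a correction to the results on unknown smoothness was pointed out in [11]. We state both theorems for $\mathcal F_k^{\rm var}$. Our upper bounds therefore contain the original ones, while our lower bounds are weaker than the printed ones. Section 5.3 shows that the printed lower bounds fail.

For large $k$, let $1/2<\delta_1<\delta_2\le1$ and
$$\rho(k)=\varepsilon^4nk^{-2},\qquad w(k)=\rho(k)\log\frac1{\rho(k)},\qquad r_n^*(k,\sigma)=R_\sigma(w(k)).$$

**Theorem 4.**

(1) *Let $k=k_n\in\mathcal K_n$, $\rho(k)\to0$ and $nk^{-2}\log(1/w(k))\to0$. Put $g_n^+=\sup_\sigma r_n(k,\sigma)/r_n^*(k,\sigma)$. If $g_n^+\to0$, then $\gamma(\mathcal F_k^{\rm var})\to1$. If $g_n^+=O(1)$, then $\liminf\gamma(\mathcal F_k^{\rm var})>0$.*

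(2) *Suppose $\rho(n^{\delta_0})\to0$ for some $\delta_0<\delta_1$, and $g_n^-=\inf_{\sigma,\,k\in\mathcal K_n}r_n(k,\sigma)/r_n^*(k,\sigma)\to\infty$. Put*
$$G=\max\Big(\log n,\log\frac1{\rho(n^{\delta_0})}\Big),\qquad \omega_l=(1-2^{-2/G})^{1/2}2^{-(l-1)/G},\qquad t_n=\sum_{l\ge1}\omega_lt_{2^l,n}.$$
*For some $T_n\to\infty$, the test $\mathbf 1\{t_n>T_n\}$ has total error tending to zero on $\bigcup_{k\in\mathcal K_n}\mathcal F_k^{\rm var}$.*

For small $k$, let $0\le\delta_1<\delta_2<1/2$ and
$$\lambda=\log(n\log\varepsilon^{-1}),\qquad r_n^*(\sigma)=\max\big(R_\sigma(\varepsilon^4\lambda),\ \varepsilon\sqrt{\log n}\big).$$
This is the second of the two equivalent forms of the rate given in [8].

**Theorem 5.** *Fix $0<\delta<1/2$ and assume $\sup_\sigma r_n^*(\sigma)\to0$. There are constants $0<c_0\le c_1<\infty$ with the following properties.*

(1) *If $k=O(n^\delta)$ and $\limsup\sup_\sigma r_n(k,\sigma)/r_n^*(\sigma)<c_0$, then $\gamma(\mathcal F_k^{\rm var})\to1$.*

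(2) *Suppose $\liminf\inf_{\sigma,\,k\in\mathcal K_n}r_n(k,\sigma)/r_n^*(\sigma)>c_1$. For $l\ge1$ put*
$$T_l=\begin{cases}36\cdot2^{-l/2}\log n,&2^l\le36\log n,\\ 6\sqrt{\log(nl)},&2^l>36\log n.\end{cases}$$
*The test that rejects when $\chi_{2^l,i}>T_l$ for some $i,l$ has total error tending to zero on $\bigcup_{k\in\mathcal K_n}\mathcal F_k^{\rm var}$.*

## 4 Proofs of Theorems 1, 2

### 4.1 Lower bounds

Take a prior on an alternative $\mathcal F$. Let $L$ be the likelihood ratio of the resulting mixture to $P_0$, and put $V=E_0L^2$. Every test has total error at least $E_0[\psi+(1-\psi)L]\ge E_0\min(1,L)$. The Cauchy–Schwarz inequality gives
$$1=(E_0L)^2\le E_0\min(1,L)\cdot E_0[L\max(1,L)].$$
Since $L\max(1,L)\le L^2+|L-1|$, we obtain
$$\gamma(\mathcal F)\ge\frac1{V+\sqrt{V-1}}.\tag{6}$$
So $\log V\to0$ gives $\gamma\to1$, and $\log V=O(1)$ gives $\liminf\gamma>0$.

**Proposition 1.** *There are constants $r_0,D>0$ such that, for all $1\le k\le n$, $\varepsilon>0$ and $0<r\le r_0$, some prior on $F_k^n(r,\sigma)$ satisfies*
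$$\log V\le\frac{2k^2}n\big(e^{DI}-1\big),\qquad I=\min\Big(\frac{r^2}{\varepsilon^2},\ \frac{r^{4+1/\sigma}}{\varepsilon^4}\Big).\tag{7}$$

**Proof.** *One channel.* Fix a smooth $\phi$ with compact support in $(0,1)$ and $\|\phi\|_1=1$. Put
$$\beta=\|\phi\|_2,\qquad B=A(\|\phi\|_q+\|\phi^{(s)}\|_q),\qquad r_0=1/B,\qquad D=\beta^4B^{1/\sigma}.$$
Note that $\beta,B\ge1$. Let $m=\lfloor(Br)^{-1/\sigma}\rfloor$ and $\phi_j(t)=\phi(mt-j+1)$. Denote by $\pi_{r,\sigma}$ the law of
$$f=r\sum_{j=1}^m\pm\,\phi_j$$
with independent fair signs. The supports are disjoint, so $\|f\|_p\ge\|f\|_1=r$ and $\|f\|_2=\beta r$. By (3), $\|f\|_{\sigma,q}\le Brm^\sigma\le1$. Hence $f\in F(r,\sigma)$.

For any $h\in L_2$, the bound $\cosh x\le e^{x^2/2}$ and Bessel's inequality give
$$1\le Ee^{\langle f,h\rangle}=\prod_{j=1}^m\cosh\big(r\langle\phi_j,h\rangle\big)\le\exp\Big(\frac{\beta^2r^2\|h\|_2^2}{2m}\Big).\tag{8}$$
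The one-channel likelihood ratio $\ell$ is the $\pi_{r,\sigma}$-average of $\exp\big(\varepsilon^{-2}\int f\,dX-\|f\|_2^2/(2\varepsilon^2)\big)$. With $f'$ an independent copy of $f$, it follows that
$$\kappa:=E_0\ell^2=Ee^{\langle f,f'\rangle/\varepsilon^2}\le e^{DI}.$$
The first term in $I$ comes from $\langle f,f'\rangle\le\beta^2r^2$. The second comes from (8) with $h=f'/\varepsilon^2$, since $2m\ge(Br)^{-1/\sigma}$.

*All channels.* Fix $k$ disjoint blocks of $N=\lfloor n/k\rfloor\ge n/(2k)$ channels. Independently in each block, choose one channel uniformly and give it a signal drawn from $\pi_{r,\sigma}$. Leave all other channels empty. This prior lies on $F_k^n(r,\sigma)$, and
$$L=\prod_{\text{blocks }\mathcal B}\ \frac1N\sum_{i\in\mathcal B}\ell(X_i).$$
Under $P_0$ the variables $\ell(X_i)$ are independent, with mean $1$ and variance $\kappa-1$. Therefore
$$V=\Big(1+\frac{\kappa-1}N\Big)^k\le\exp\Big(\frac{2k^2}n(\kappa-1)\Big).\tag{9}$$
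This proves (7). □

**Proof of Theorem 1(1).** Put $h_n=(r_n/r_n^*)^{4+1/\sigma}=O(1)$. Then $r_n\to0$ and $I\le d_nh_n=O(1)$. By (7), $\log V=O(I/d_n)=O(h_n)$. Both assertions follow from (6). □

**Proof of Theorem 2(1).** At $r=r_n^*$, one of the two terms in $I$ equals $\log n$. So $r_n\le c_0r_n^*$ with $c_0\le1$ implies $I\le c_0^2\log n$. By (7), $\log V=O(n^{2\delta-1+Dc_0^2})$. This tends to zero if $Dc_0^2<1-2\delta$. □

### 4.2 Upper bounds

Let $\Pi_mf$ be the step function obtained by averaging $f$ over each of the $m$ cells.

**Lemma 4.1.** *There is a constant $A_1\ge1$ such that, for $m\ge s$ and $\|f\|_{\sigma,q}\le1$,*
$$\|f\|_p\le A_1\big(\|\Pi_mf\|_2+m^{-\sigma}\big).$$

**Proof.** Let $\Delta$ be a union of $s$ consecutive cells, and write $\|\cdot\|_\Delta$ for the norm of $L_p(\Delta)$. If a polynomial $Q$ of degree less than $s$ has mean zero on each of these cells, then it has $s$ roots and vanishes. Equivalence of norms in finite dimension therefore gives $\|Q\|_\Delta\le A_0\|\Pi_mQ\|_\Delta$ for all polynomials of degree less than $s$. By rescaling, $A_0$ depends only on $s$ and $p$. Since $\Pi_m$ is a contraction,
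$$\|f\|_\Delta\le A_0\|\Pi_mf\|_\Delta+(A_0+1)\|f-Q\|_\Delta.$$

Take $g$ from (4), and let $Q$ be its Taylor polynomial of degree $s-1$ at the left end of $\Delta$. On $\Delta$ we have $|g-Q|\le|\Delta|^{s-1}\int_\Delta|g^{(s)}|$. Hölder's inequality then gives
$$\|f-Q\|_\Delta\le\|f-g\|_\Delta+(s/m)^s\|g^{(s)}\|_\Delta.$$
Cover $(0,1]$ by such sets $\Delta$, with each point covered at most twice, and sum the $p$th powers. This yields
$$\|f\|_p\lesssim\|\Pi_mf\|_p+\|f-g\|_p+m^{-s}\|g^{(s)}\|_p.$$
Now use $p\le2$, $p\le q$ and (4). □

For a nonempty set $S$ of channels, put $Z_{m,S}=|S|^{-1/2}\sum_{i\in S}\chi_{m,i}$. Both statistics in (5) have this form.

**Lemma 4.2.** *Let $Z=Z_{m,S}$, $\nu=m|S|$, $\mu=E_{\bar f}Z$ and $T\ge1$. Then*
$$P_0(Z>T)\le\exp\Big(-\frac{T^2}{2+3T/\sqrt\nu}\Big),\tag{10}$$
$$P_{\bar f}(Z\le T)\le8/T\qquad\text{if }\mu\ge2T.\tag{11}$$
*Moreover, suppose that $m\ge s$, that $r\ge2A_1m^{-\sigma}$, and that $j$ channels of $S$ carry signals from $F(r,\sigma)$. Then*
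$$\mu\ge\frac{a\,j\,r^2}{\varepsilon^2\sqrt\nu},\qquad a=\frac1{6A_1^2}.\tag{12}$$

**Proof.** We can write $Z=(|v+\eta|^2-\nu)/\sqrt{2\nu}$, where $\eta$ is standard Gaussian in $\mathbb R^\nu$ and $|v|^2=\varepsilon^{-2}\sum_{i\in S}\|\Pi_mf_i\|_2^2$. Thus
$$\mu=\frac{|v|^2}{\sqrt{2\nu}},\qquad \operatorname{Var}_{\bar f}Z=1+\frac{2|v|^2}\nu\le1+\frac{3\mu}{\sqrt\nu}.$$
Chebyshev's inequality bounds the probability in (11) by $4(1+3\mu)/\mu^2\le16/\mu\le8/T$. For (12), Lemma 4.1 gives $\|\Pi_mf_i\|_2\ge r/(2A_1)$ for each of the $j$ signals.

Finally, for $0\le t<1/2$,
$$\log Ee^{t(\eta_1^2-1)}=\sum_{i\ge2}\frac{(2t)^i}{2i}\le\frac{t^2}{1-2t}.$$
With $b=\sqrt{2/\nu}$, this gives $\log E_0e^{yZ}\le y^2/(2-2by)$ for $0\le y<1/b$. Markov's inequality at $y=T/(1+bT)$ proves (10). □

**Proof of Theorem 1(2).** Here $m\to\infty$ and $m^{-\sigma}\asymp r_n^*=o(r_n)$. By (12), throughout the alternative,
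$$E_{\bar f}\,t_{m,n}\ge2T_n:=\frac{akr_n^2}{\varepsilon^2\sqrt{mn}}\asymp\Big(\frac{r_n}{r_n^*}\Big)^2\to\infty.$$
Both errors tend to zero by (10) and (11). □

**Proof of Theorem 2(2).** Put $T=\sqrt{6\log n}$, $u=\varepsilon^4\log n$ and $c_1=10A_1$. Since $T^2\le m$, inequality (10) bounds the type I error by $ne^{-T^2/5}=n^{-1/5}$. For $n\ge3$, the definition of $m$ gives
$$m^{-\sigma}\le r_n^*,\qquad um\le R_\sigma(u)^4+7\varepsilon^4\log^2n\le8(r_n^*)^4.$$
For large $n$, apply (12) to any one channel $i$ that carries a signal:
$$\frac{E_{\bar f}\,\chi_{m,i}}T\ge\frac{ar_n^2}{\sqrt{6um}}\ge\frac{ac_1^2}7>2.$$
By (11), the type II error is at most $8/T\to0$. □

This completes the proof of the main result.

## 5 Proofs of Theorems 3–5

### 5.1 Lower bounds

In [8], wavelets make the priors at different scales exactly orthogonal. This is unnecessary, because (8) already shows that their correlations decay geometrically. When $\sigma$ varies, we take $D=\beta^4B^{1/\sigma_0}$.

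Call pairs $(r_l,\tau_l)$, $1\le l\le M$, *separated* if $r_l\le r_0$ and $r_{l+1}^{1/\tau_{l+1}}\le r_l^{1/\tau_l}/4$. Let $\ell_l$ be the likelihood ratio of $\pi_{r_l,\tau_l}$, and put $J_l=r_l^{4+1/\tau_l}/\varepsilon^4$. For $l\ge j$, apply (8) to $f\sim\pi_{r_l,\tau_l}$ and $h=f'/\varepsilon^2$, where $f'\sim\pi_{r_j,\tau_j}$ is independent of $f$. This gives
$$1\le\kappa_{lj}:=E_0\ell_l\ell_j\le\exp\big(Dr_l^{2+1/\tau_l}r_j^2/\varepsilon^4\big)\le\exp\big(D\sqrt{J_lJ_j}\,2^{-|l-j|}\big).\tag{13}$$

We also use the following implication for likelihood ratios $Y_1,\dots,Y_M$ and $x\ge0$:
$$E_0Y_lY_j\le\exp(x2^{-|l-j|})\ \text{ for all }l,j\quad\Longrightarrow\quad E_0\Big(\frac1M\sum_lY_l\Big)^2\le1+\frac{3(e^x-1)}M.\tag{14}$$
It follows from $e^{\theta x}-1\le\theta(e^x-1)$ for $0\le\theta\le1$, and from $\sum_j2^{-|l-j|}\le3$.

#### 5.1.1 Lower bound for Theorem 3

Fix $\delta'\in(\delta,\delta_2)$ and an integer $H\ge2^{4\sigma+1}$. Put $k_l=\lceil n^\delta\rceil H^l$ for $1\le l\le M$, where $M\asymp\log n$ is the last index with $k_M\le n^{\delta'}$. Let $r_l=c_0r_n^*(k_l)$ with $c_0\le1$. For large $n$ we have $k_l\in\mathcal K_n$ and $r_l\ge r_n(k_l)$, and the pairs $(r_l,\sigma)$ are separated. Since $\delta>1/2$,
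$$J_l\le c_0^4\,nk_l^{-2}\log\log n\to0\quad\text{uniformly in }l.$$

Let $L_l$ be the likelihood ratio of the block prior for $(k_l,r_l)$, with block size $N_l$. Let $S,S'$ be independent sets of active channels drawn from the $l$th and $j$th priors. Conditioning on $S'$ and multiplying over the blocks of the $l$th prior, we get
$$E_0L_lL_j=E\kappa_{lj}^{|S\cap S'|}=E\prod_{\mathcal B}\Big(1+(\kappa_{lj}-1)\frac{|\mathcal B\cap S'|}{N_l}\Big)\le\exp\Big(\frac{2k_lk_j}n(\kappa_{lj}-1)\Big).$$
By (13), $\kappa_{lj}-1\le2D\sqrt{J_lJ_j}\,2^{-|l-j|}$ for large $n$. So (14) applies with $x=4Dc_0^4\log\log n$. The average of the $M$ priors has
$$V\le1+3(\log n)^{4Dc_0^4}/M,$$
which tends to $1$ if $4Dc_0^4<1$. □

#### 5.1.2 Lower bounds for Theorems 4 and 5

Suppose that $u=u_n\to0$ and $r_n(k,\sigma)\le R_\sigma(u)$ for all $\sigma$. As $\sigma$ varies, the logarithm of $R_\sigma(u)^{1/\sigma}$ fills an interval of length $\asymp\log(1/u)$. We can therefore choose $M\asymp\log(1/u)$ separated pairs $(R_{\tau_l}(u),\tau_l)$ with $\tau_l\in[\sigma_0,\sigma_1]$. All of them have $J_l=u/\varepsilon^4$.

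Use the average of their one-channel priors in the block construction. The resulting prior lies on $\mathcal F_k^{\rm var}$. By (9), (13) and (14),
$$\log V\lesssim\frac{k^2}n\cdot\frac{e^{Du/\varepsilon^4}-1}{\log(1/u)}.\tag{15}$$

*Theorem 4(1).* Take $u=h_nw(k)$, where $h_n=\max_\sigma(g_n^+)^{4+1/\sigma}=O(1)$. Since $\log(1/w)\sim\log(1/\rho)$, we have
$$u/\varepsilon^4=h_nnk^{-2}\log(1/\rho)\to0,\qquad\log(1/u)\gtrsim\log(1/\rho).$$
Thus (15) gives $\log V=O(h_n)$, and (6) proves both assertions. □

*Theorem 5(1).* The assumption gives $\varepsilon^2\log n\to0$, so $\log n\le\lambda\le\varepsilon^{-2}$ for large $n$. Choose $c_0\le1$ with $Dc_0^2<1-2\delta$. If $r_n^*(\sigma)=\varepsilon\sqrt{\log n}$ for some $\sigma$, then (7) at that $\sigma$ gives $\log V\lesssim n^{2\delta-1+Dc_0^2}$. Otherwise (15) applies with $u=c_0^4\varepsilon^4\lambda\le\varepsilon^2$ and gives
$$\log V\lesssim n^{2\delta-1+Dc_0^4}(\log\varepsilon^{-1})^{Dc_0^4-1}.$$
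Both bounds tend to zero. □

### 5.2 Upper bounds

#### 5.2.1 Upper bound for Theorem 3

We have $M\asymp\log n$, so $T=\sqrt{c\log M}=o(\sqrt n)$. By (10), the type I error is at most $M^{1-c/2+o(1)}\to0$.

Given $k\in\mathcal K_n$, take the first grid value $m=2^l$ with $m\ge r_n^*(k)^{-1/\sigma}$. Since $b_1n^{\delta_1}<k\le n$, this value exists and satisfies $m\asymp r_n^*(k)^{-1/\sigma}\to\infty$. For $c_1\ge2A_1$, inequality (12) gives $E_{\bar f}\,t_{m,n}\gtrsim c_1^2\sqrt{\log\log n}$. This exceeds $2T$ when $c_1$ is large, and (11) applies. □

#### 5.2.2 Upper bound for Theorem 4

Write $t_{2^l,n}=\mu_l+U_l+t_l^0$. Here $\mu_l$ is the mean, $U_l$ is linear in the noise, and $t_l^0$ is the statistic computed from the noise alone. Put $\mu=\sum_l\omega_l\mu_l$. The series below converge in mean square because $\sum_l\omega_l<\infty$. Note also that $\sum_l\omega_l^2=1$.

For pure noise, the sum of squares on a finer dyadic partition equals that on a coarser one plus an independent $\chi^2$ variable. Hence $\operatorname{Cov}(t_l^0,t_j^0)=2^{-|l-j|/2}$, and
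$$\operatorname{Var}\sum_l\omega_lt_l^0\le\sum_{i\in\mathbb Z}2^{-|i|/2}<6.$$
The variance calculation in Lemma 4.2 gives $\operatorname{Var}U_l\le3\cdot2^{-l/2}\mu_l$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\operatorname{Var}\sum_l\omega_lU_l\le3\mu\sum_l\omega_l2^{-l/2}\le3\mu.$$
One sum is even in the noise and the other is odd, so they are uncorrelated. Thus $\operatorname{Var}_{\bar f}t_n\le6+3\mu$.

Uniformly over $k\in\mathcal K_n$,
$$\log\frac1{\rho(k)}=\log\frac1{\rho(n^{\delta_0})}+2\log\frac k{n^{\delta_0}}\asymp G.$$
So $w=w(k)\asymp\rho(k)G$ and $\log(1/w)\asymp G$. For a signal of smoothness $\sigma$, take the least $m=2^l\ge w^{-1/(4\sigma+1)}$. Then $l\asymp G$ and $\omega_l\asymp G^{-1/2}$. The mean $\mu$ is a sum of nonnegative terms, one for each channel and level. By (12), this channel and level contribute at least
$$\omega_l\frac{a\,r_n(k,\sigma)^2}{\varepsilon^2\sqrt{mn}}\gtrsim\frac{(g_n^-)^2\sqrt w}{\varepsilon^2\sqrt{nG}}\asymp\frac{(g_n^-)^2}k.$$
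Summing over the $k$ signals gives $\mu\gtrsim(g_n^-)^2$. With $T_n=g_n^-$, both errors tend to zero by Chebyshev's inequality. □

#### 5.2.3 Upper bound for Theorem 5

For large $n$ and every $l$, the definition of $T_l$ gives $\min(T_l^2,T_l2^{l/2})\ge6\log(nl)$. The right side of (10) is at most $\exp(-\min(T^2,T\sqrt\nu)/5)$. So the type I error is at most $n\sum_l(nl)^{-6/5}\to0$.

Consider a signal of smoothness $\sigma$ in channel $i$, and put $u=\varepsilon^4\lambda$. Let $m=2^l$ be the least power of two exceeding $\max(u^{-1/(4\sigma+1)},36\log n)$. Then $m^{-\sigma}\le r_n^*(\sigma)$ and $l=O(\log\varepsilon^{-1})$, so $T_l^2\lesssim\lambda$.

For large $n$ we have $\varepsilon^2\log\log\varepsilon^{-1}\le R_{\sigma_1}(\varepsilon^4)^2\le r_n^*(\sigma)^2$, and hence $\varepsilon^2\lambda\le2r_n^*(\sigma)^2$. Therefore
$$um\lesssim R_\sigma(u)^4+\varepsilon^4\lambda\log n\lesssim r_n^*(\sigma)^4.$$
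By (12), $E_{\bar f}\,\chi_{m,i}/T_l\gtrsim c_1^2$. For large $c_1$, inequality (11) bounds the type II error by $8/T_l=O((\log n)^{-1/2})$. □

### 5.3 The lower bounds fail for a common σ

In each example below, a test has vanishing total error on $\mathcal F_k^{\rm com}$ although the radii are $o(r_n^*)$ uniformly in $\sigma$. The constant $c_1$ is taken large.

*Theorem 4(1).* Take $\varepsilon=1$ and $k=\lceil n^\delta\rceil$ with $\delta_1<\delta<\delta_2$. Use the radii $c_1R_\sigma(\rho(k)\log\log n)$, which are $o(r_n^*(k,\sigma))$ because $\log(1/\rho(k))\asymp\log n$. Reject when $t_{2^l,n}>\sqrt{3\log M}$ for some $l\le M=\lceil\log_2n\rceil$. This grid contains the required scale for every $\sigma$, so the argument of Section 5.2.1 shows that both errors vanish.

*Theorem 5(1).* Take $k=\lceil n^\delta\rceil$ with $0<\delta<1/2$, and $\log\log\varepsilon^{-1}=n$. Put $u=\varepsilon^4n/k$ and use the radii $c_1R_\sigma(u)$, which are $o(r_n^*(\sigma))$ because $\lambda\ge n$ and $k\to\infty$. Reject when $Z_{m,S}>\sqrt{10n}$ for some $S$ of size $k$ and some power of two $m\in[10n,\varepsilon^{-4}]$.

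There are $O(2^ne^n)$ such statistics. By (10), each exceeds the threshold with null probability at most $e^{-2n}$, so the type I error vanishes. Under the alternative, take the true support $S$ and the least power of two $m\ge u^{-1/(4\sigma+1)}$. Then (12) gives $E_{\bar f}Z_{m,S}\gtrsim c_1^2\sqrt n$, and the type II error vanishes by (11).
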